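\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Two-Stage Electricity Markets with Convex Costs: A Short Elementary Proof of Equilibrium Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-stage electricity market of Dahlin and Jain, with price-taking participants, a connected DC network and finitely many renewable generation scenarios. Their main theorem states that a sequential competitive equilibrium (SCEq) exists, and is given by the primal and dual solutions of the social planner's problem. We give a short, self-contained proof, which includes the existence of both solutions. One induction on the number of constraints produces the prices, and one accounting identity shows that they support the dispatch. The proof uses no derivatives or KKT conditions, and invokes no separation, duality or fixed point theorem. Costs need only be convex, strictly increasing and nonnegative.
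\end{abstract}

\section{Introduction}
\label{sec:introduction}

Much of the electricity on a grid is scheduled before the output of wind and solar plants is known. Any shortfall must then be covered in real time by fast generation, demand response or blackouts. Dahlin and Jain \cite{dj} model this situation as a two-stage market with recourse, in which generators and load serving entities (LSEs) trade over a DC network. Their main result \cite[Theorem 1]{dj} is that the social planner's dispatch, priced at the dual variables of the nodal balance equations, is a sequential competitive equilibrium.

The proof in \cite{dj} writes out and matches 33 KKT relations for the planner, the generators and the LSEs. It takes for granted that an optimum and its multipliers exist. The shortest earlier route we know of replaces the matching by Lagrangian decomposition, and quotes strong duality for convex programs with affine constraints. The difficulty then sits in the quoted theorem. That theorem is usually proved either through separation of a convex set from a polyhedron \cite[Sections 20, 21 and 28]{rock}, or in three steps: linearize at the optimum, apply Farkas' lemma to the active constraints, and use convexity to recover a global inequality.

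In this paper, we remove these intermediate results. A short induction that proves Farkas' lemma can be run directly on the planner's convex cost, once each cost function is extended by a constant to negative quantities. It then yields the global inequality at once, with no linearization and no constraint qualification to verify.

Our main result is thus a complete proof of \cite[Theorem 1]{dj}, for the same connected network and finite scenario set. The only facts from analysis that it takes as known are that a convex function on $\mathbb{R}$ is continuous, and that a continuous function attains its minimum on a nonempty compact set. It covers every primal and dual optimum, and allows lines of zero capacity and buses without generators or LSEs. We assume convex, strictly increasing, nonnegative costs. The strict convexity and differentiability required in \cite{dj} are not needed, so piecewise linear costs are included. We do not treat the results of \cite{dj} on strategic bidding.

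\textbf{Related work.} \emph{Competitive equilibria in electricity markets:} Splitting a Lagrangian into individual payoffs, with the network operator as one more participant, is standard. It appears in \cite{wang} and \cite{mt}, and in the proof of the welfare theorem in \cite{dj}. Prices from two-stage stochastic dispatch are studied in \cite{pzp}, and a recent treatment through state-contingent contracts is \cite{hubner}. The last step of our proof and Corollary \ref{cor:welfare} use this known argument.

\emph{Elementary multiplier theorems:} The statement of Lemma \ref{lem:price} below is classical, being a special case of \cite[Theorem 28.2]{rock}. The closest work to our proof of it is Bartl's inductive proof of the linear Farkas lemma \cite{bartl}, formalized in \cite{dk}; see also \cite{komornik}. From it we take the alternative between discarding a constraint and passing to its hyperplane. To leave the hyperplane again with a nonlinear objective, we use the one-dimensional extension step from the usual proof of the Hahn--Banach theorem. Another elementary approach is by penalization \cite{hs}, which assumes smoothness and a regularity condition. Our contribution is the combination of the two borrowed steps and the resulting proof of the market theorem.

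\section{Electricity Market Model}\label{sec:model}

We use the model of \cite{dj}. Each bus $i$ of a finite network carries finite, possibly empty sets $\mathcal{G}_i$ of generators and $\mathcal{L}_i$ of LSEs. Every generator and LSE has its own label $k$. Renewable output is a nonnegative random vector $W$, revealed between the two stages. Its finitely many possible values $w$ are called \emph{scenarios}, and have probabilities $p_w>0$. Participants at bus $i$ take as given the first stage price $P_{1,i}\in\mathbb{R}$ and the second stage prices $P_{2,i}(w)\in\mathbb{R}$.

LSE $k\in\mathcal{L}_i$ has demand $D_k\geq 0$ and renewable output $w_k$. Its \emph{plan} $a_k$ consists of purchases $y^L_{1,k}$ and $y^L_{2,k}(w)$, demand response $x^L_{2,k}(w)$ and blackouts $z^L_{2,k}(w)$. These quantities must be nonnegative and satisfy
\begin{equation}\label{demand}
y^L_{1,k}+y^L_{2,k}(w)+x^L_{2,k}(w)+z^L_{2,k}(w)\geq D_k-w_k,\quad\forall\,w.
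\end{equation}
Its payoffs in the two stages are
\[
\pi_{1,k}=-P_{1,i}y^L_{1,k},\qquad
\pi_{2,k}(w)=-P_{2,i}(w)y^L_{2,k}(w)-c_{\text{dr},k}(x^L_{2,k}(w))-c_{\text{bo},k}(z^L_{2,k}(w)).
\]

The plan $a_k$ of generator $k\in\mathcal{G}_i$ consists of primary output $y^G_{1,k}\geq0$ and ancillary outputs $y^G_{2,k}(w)\geq0$. Its payoffs are
\[
\pi_{1,k}=P_{1,i}y^G_{1,k}-c_{1,k}(y^G_{1,k}),\qquad
\pi_{2,k}(w)=P_{2,i}(w)y^G_{2,k}(w)-c_{2,k}(y^G_{2,k}(w)).
\]

For either type, the \emph{second stage problem} is to maximize $\pi_{2,k}(w)$ over the decisions allowed in scenario $w$, given the first stage quantity. The \emph{first stage problem} is to choose that quantity in $\mathbb{R}_+$ so as to maximize $\pi_{1,k}$ plus the expected optimal value (supremum) of the second stage problem. These are (LSE2), (GEN2) and (LSE1), (GEN1) of \cite{dj}. The expected payoff of a whole plan is
\[
\Pi_k(a_k)=\pi_{1,k}+\sum_w p_w\,\pi_{2,k}(w).
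\]

The independent system operator (ISO) has label $k=0$. Its plan $a_0$ consists of real phase angles $\theta_{1,i}$ and $\theta_{2,i}(w)$, whose flows must respect the line limits:
\begin{equation}\label{lines}
f_{1,ij}:=B_{ij}(\theta_{1,i}-\theta_{1,j})\leq f^{\max}_{ij},\quad
f_{2,ij}(w):=B_{ij}(\theta_{2,i}(w)-\theta_{2,j}(w))\leq f^{\max}_{ij},\quad\forall\,i,j,w.
\end{equation}
Here $B_{ij}=B_{ji}$ and $f^{\max}_{ij}=f^{\max}_{ji}\in\mathbb{R}_+$, and the lines (the pairs with $B_{ij}\neq0$) connect the network. The exports from bus $i$ in the two stages are $n_{1,i}=\sum_jf_{1,ij}$ and $n_{2,i}(w)=\sum_j(f_{2,ij}(w)-f_{1,ij})$, and the \emph{excess demands} there are
\[
e_{1,i}=n_{1,i}+\sum_{k\in\mathcal{L}_i}y^L_{1,k}-\sum_{k\in\mathcal{G}_i}y^G_{1,k},\qquad
e_{2,i}(w)=n_{2,i}(w)+\sum_{k\in\mathcal{L}_i}y^L_{2,k}(w)-\sum_{k\in\mathcal{G}_i}y^G_{2,k}(w).
\]
We write the expected value of such a vector at prices $P$ as
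\[
\langle P,e\rangle=\sum_iP_{1,i}e_{1,i}+\sum_wp_w\sum_iP_{2,i}(w)e_{2,i}(w),
\]
and credit the ISO with the congestion rent $\Pi_0(a_0)=-\langle P,n\rangle$.

Let $X_k$ be the set of plans allowed to participant $k$, and let $X=\prod_kX_k$, the ISO included. The expected cost of a \emph{profile} $a=(a_k)_k$ is
\begin{align*}
C(a)={}&\sum_i\sum_{k\in\mathcal{G}_i}\Big(c_{1,k}(y^G_{1,k})+\sum_wp_w\,c_{2,k}(y^G_{2,k}(w))\Big)\\
&+\sum_i\sum_{k\in\mathcal{L}_i}\sum_wp_w\Big(c_{\text{dr},k}(x^L_{2,k}(w))+c_{\text{bo},k}(z^L_{2,k}(w))\Big).
\end{align*}
Adding up all the payoffs gives the accounting identity
\begin{equation}\label{account}
\sum_k\Pi_k(a_k)=-C(a)-\langle P,e(a)\rangle,\quad\forall\,a\in X.
\end{equation}
The social planner maximizes the welfare $-C$ subject to power balance at every bus, that is, solves
\[
\text{(SPP-P)}\qquad\min_{a\in X}\ C(a)\quad\text{s.t.}\quad e(a)=0.
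\]

\begin{assumption}\label{costs}
All cost functions $c_{1,k},c_{2,k},c_{\text{dr},k},c_{\text{bo},k}:\mathbb{R}_+\to\mathbb{R}_+$ are convex and strictly increasing.
\end{assumption}

This is implied by \cite[Assumption 1]{dj}. Each such function $c$ tends to infinity, since $c(t)\geq c(0)+t(c(1)-c(0))$ for $t\geq1$. We extend it to $\mathbb{R}$ as $c(\max\{t,0\})$, which is convex because $c$ is convex and increasing. Then $C$ is finite, convex and continuous on the vector space of all real profiles.

The following lemma exchanges constraints for prices, one constraint at a time.

\begin{lemma}\label{lem:price}
Let $A$ be a real affine space, $F:A\to\mathbb{R}$ convex and $g_1,\dots,g_m:A\to\mathbb{R}$ affine. Call a point feasible if $g_j\leq0$ there for all $j$. If a feasible point exists and $F\geq0$ at every feasible point, then there are $\alpha_1,\dots,\alpha_m\geq0$ such that $F+\sum_j\alpha_jg_j\geq0$ on all of $A$.
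\end{lemma}

\begin{IEEEproof}
We use induction on $m$, for all spaces $A$ at once. The case $m=0$ is trivial. If $F\geq0$ wherever the first $m-1$ constraints hold, take $\alpha_m=0$ and apply the induction hypothesis.

Otherwise, some point $b$ satisfies those constraints and has $F(b)<0$. Writing $g=g_m$, we must have $g(b)>0$. The segment from $b$ to a feasible point meets the hyperplane $H=\{g=0\}$ in a feasible point. The induction hypothesis, applied on $H$, therefore gives $\alpha_1,\dots,\alpha_{m-1}\geq0$ such that the convex function $G=F+\sum_{j<m}\alpha_jg_j$ is nonnegative on $H$.

Whenever $g(u)>0>g(v)$, the point $\frac{g(u)v-g(v)u}{g(u)-g(v)}$ of the segment $[u,v]$ lies in $H$. By convexity, $g(u)G(v)-g(v)G(u)\geq0$, that is,
\begin{equation}\label{slopes}
-\frac{G(u)}{g(u)}\leq-\frac{G(v)}{g(v)}.
\end{equation}
Let $\alpha_m$ be the supremum of the left side over all $u$ with $g(u)>0$. It is positive because $G(b)\leq F(b)<0$. It is finite by (\ref{slopes}), because the nonconstant affine function $g$ takes a negative value. Now $G+\alpha_mg\geq0$ holds where $g>0$ by the definition of $\alpha_m$, where $g<0$ by (\ref{slopes}), and on $H$ by the choice of $G$.
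\end{IEEEproof}

\section{Sequential Competitive Equilibrium and Efficient Allocations}\label{sec:equilibrium}

We first recall the equilibrium notion of \cite{dj}.

\begin{definition}\label{def:sceq}
A \emph{sequential competitive equilibrium} (SCEq) consists of prices $P$ and a plan for each generator and LSE with the following properties. Each first stage quantity solves its owner's first stage problem. In every scenario, the second stage decisions solve their owner's second stage problem. Finally, both markets clear:
\begin{equation}\label{clear}
\sum_i\sum_{k\in\mathcal{G}_i}y^G_{1,k}=\sum_i\sum_{k\in\mathcal{L}_i}y^L_{1,k},\qquad
\sum_i\sum_{k\in\mathcal{G}_i}y^G_{2,k}(w)=\sum_i\sum_{k\in\mathcal{L}_i}y^L_{2,k}(w),\quad\forall\,w.
\end{equation}
\end{definition}

Blackouts are not listed in the equilibrium tuple of \cite{dj}. This makes no difference, as an optimal $z^L_{2,k}(w)$ is the least nonnegative number satisfying (\ref{demand}).

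To state the dual of (SPP-P), collect the affine inequalities (\ref{demand}) and (\ref{lines}) as $h(a)\leq0$. Let $S$ be the set of profiles whose quantities $y,x,z$ are nonnegative, so that $X=\{a\in S:h(a)\leq0\}$. The dual problem is
\[
\text{(SPP-D)}\qquad\max_{\lambda,\ \nu\geq0}\ d(\lambda,\nu),\qquad
d(\lambda,\nu)=\inf_{a\in S}\big\{C(a)+\langle\lambda,e(a)\rangle+\nu^{\top}h(a)\big\},
\]
where $\lambda$ is unrestricted in sign. As in \cite{dj}, the second stage balance equations carry the multipliers $p_w\lambda_{2,i}(w)$.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, under Assumption \ref{costs}, both (SPP-P) and (SPP-D) have optimal solutions, and their values agree. If $a^*$ and $(\lambda^*,\nu^*)$ are any such solutions, then the generator and LSE plans in $a^*$, together with the prices $P=\lambda^*$, form an SCEq. In particular, an SCEq exists.
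\end{theorem}

\begin{IEEEproof}
\emph{The dispatch.} Flows are antisymmetric in $i$ and $j$, so summing $e(a)=0$ over the buses shows that every feasible profile satisfies (\ref{clear}).

The profile with $z^L_{2,k}(w)=D_k$ and all other entries zero is feasible. Only angle differences matter, so it suffices to minimize over the feasible profiles that cost no more than this one and have zero angles at one fixed bus. This set is nonempty and closed. It is also bounded: the cost bounds $y^G$, $x^L$ and $z^L$, then (\ref{clear}) bounds $y^L$, and (\ref{lines}) bounds the angles because the network is connected. Hence (SPP-P) attains its minimum $C^*$. Let $a^*$ be any optimal solution.

\emph{The prices.} Apply Lemma \ref{lem:price} on the space of all real profiles to $F=C-C^*$, with the constraints $e\leq0$, $-e\leq0$, $h\leq0$ and the sign constraints defining $S$. Since all $p_w>0$, the terms coming from $\pm e$ can be written as $\langle\lambda,e\rangle$. Those from $h$ are $\nu^{\top}h$ with $\nu\geq0$. Those from the sign constraints are nonpositive on $S$, and can be dropped there. Thus $d(\lambda,\nu)\geq C^*$. On the other hand, taking $a=a^*$ in the infimum shows that $d\leq C^*$ whenever $\nu\geq0$. So (SPP-D) attains its maximum, which is $C^*$. As $h\leq0$ on $X$, every dual optimum $(\lambda^*,\nu^*)$ satisfies
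\begin{equation}\label{support}
C(a)+\langle\lambda^*,e(a)\rangle\geq C^*,\quad\forall\,a\in X.
\end{equation}

\emph{The equilibrium.} Set $P=\lambda^*$. Equality holds in (\ref{support}) at $a^*$, so by (\ref{account}), $a^*$ maximizes $\sum_k\Pi_k(a_k)$ over $X=\prod_kX_k$. Changing one plan at a time gives
\begin{equation}\label{best}
\Pi_k(a_k)\leq\Pi_k(a^*_k),\quad\forall\,k,\ a_k\in X_k.
\end{equation}
Let $k$ be a generator or an LSE. Once its first stage quantity is fixed, its decisions in different scenarios are constrained separately. Changing $a^*_k$ in scenario $w$ alone, we see from (\ref{best}) and $p_w>0$ that $a^*_k$ solves the second stage problem in that scenario. For the same reason, the first stage objective at a quantity $y\geq0$ is the supremum of $\Pi_k$ over the plans in $X_k$ that begin with $y$. By (\ref{best}) this is at most $\Pi_k(a^*_k)$, with equality when $y$ is the first stage quantity of $a^*_k$. That quantity therefore solves the first stage problem. Together with (\ref{clear}), this verifies Definition \ref{def:sceq}.
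\end{IEEEproof}

\begin{remark}
The choice of which inequalities to dualize is immaterial. If some or all of the constraints $h\leq0$ are moved into the definition of $S$, their terms are dropped along with those of the sign constraints, and the proof is otherwise the same.
\end{remark}

\begin{remark}
One might instead try to obtain the prices as a subgradient of the optimal cost, viewed as a function of the excess demand. The usual existence theorem for subgradients would require $0$ to lie in the relative interior of $e(X)$, and the model does not guarantee this. At a bus with a generator, no LSE and only lines of zero capacity, $e_{1,i}$ ranges over $(-\infty,0]$ on $X$. Lemma \ref{lem:price} needs no separate argument for such cases.
\end{remark}

\subsection{Social Welfare Theorems}\label{sec:welfare}

The same identity relates equilibrium to efficiency. Definition \ref{def:sceq} does not mention the network, so we state explicitly the optimality of the ISO's plan, which is also used in the proof of \cite[Theorem 2]{dj}.

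\begin{corollary}\label{cor:welfare}
Under Assumption \ref{costs}, a profile $a^*\in X$ with $e(a^*)=0$ solves (SPP-P) if and only if there are prices at which every plan $a^*_k$, including the ISO's, maximizes $\Pi_k$ over $X_k$.
\end{corollary}

\begin{IEEEproof}
Necessity is (\ref{best}). Conversely, given such prices and any feasible $a$, identity (\ref{account}) yields $-C(a)=\sum_k\Pi_k(a_k)\leq\sum_k\Pi_k(a^*_k)=-C(a^*)$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

We have given an elementary proof of the equilibrium theorem of Dahlin and Jain for a connected DC network with finitely many scenarios and convex, strictly increasing, nonnegative costs. Compactness provides the dispatch, one induction provides the prices, and the sum of the payoffs shows that no participant wishes to deviate in either stage. The induction relies on the constraints being affine and finite in number, so it does not by itself cover nonlinear transmission losses or a continuum of scenarios.

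\end{document}
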